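# On the value of the bidding game for fair allocation of indivisible goods

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the bidding game of Babaioff, Ezra and Feige [EC 2021], in which agents use their (possibly unequal) entitlements as budgets, and each round is won by the highest bidder, who picks one good. Ben Uziahu and Feige showed that in this game a submodular agent can guarantee $\frac13$ of her anyprice share (APS), whereas an XOS agent cannot guarantee any constant fraction of it. We ask how much an agent can guarantee.

For every monotone subadditive valuation and every entitlement, we determine this amount up to constant factors. It is the expected value of a random bundle, with a correction for the most valuable goods. A randomized polynomial time strategy that uses only value queries comes within a constant factor of it. It follows that for every class of subadditive valuations closed under deleting goods and under disjoint sums, the fraction of the APS that the game guarantees is within constant factors of the correlation gap of the class. For such classes of XOS valuations, this fraction converges to the correlation gap as the goods become small. In particular, the optimal fraction for submodular agents with small goods is $1-\frac1e$.

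For monotone submodular valuations with goods of any size, we give a strategy that guarantees $\frac38$ of the APS. This improves both the ratio $\frac13$ for arbitrary entitlements and the ratio $\frac{10}{27}$ for the maximin share. We also show that against a single opponent of larger entitlement, no strategy guarantees more than $\frac{31}{63}<\frac12$ of the APS for all submodular valuations.

## 1 Introduction

We study the allocation, without payments, of a set $\mathcal M$ of $m$ indivisible goods to $n$ agents. Agent $i$ has a valuation $v_i:2^{\mathcal M}\to\mathbb R_{\ge0}$ and an entitlement $0<b_i<1$, where $\sum_i b_i=1$. All valuations in this paper are monotone and give value $0$ to the empty set.

As an example, consider heirs with unequal claims to an estate. They can agree on a simple procedure: each heir gets points in proportion to her claim, and the right to choose the next object is auctioned for points. Before agreeing, an heir will want to know what she can secure if the others act against her.

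This procedure is the bidding game of [BEF21]. It has become a main tool for proving fairness guarantees with arbitrary entitlements [BUF23, BF24, FG25]. These works design strategies for particular classes of valuations. For non-additive valuations they leave open how far the strategies are from optimal, and which property of a valuation makes the game succeed or fail. We address both questions.

### 1.1 Fairness notions

We consider share-based fairness, in which each agent has a target value that depends only on her valuation and her entitlement. For equal entitlements the standard target is the *maximin share* (MMS) [Bud11]. For arbitrary entitlements we use the *anyprice share* (APS) [BEF21], which is at least the MMS when entitlements are equal. An allocation is $\rho$-APS if every agent gets at least $\rho$ times her APS. Definitions appear in Section 1.5.

### 1.2 The bidding game and its value

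Each agent starts with a budget equal to her entitlement, and is active while her budget is positive. In each round, every active agent bids a nonnegative amount not exceeding her remaining budget. A highest bidder pays her bid and takes one remaining good of her choice. The game ends when no goods or no active agents remain.

A strategy is *$z$-safe* if it yields a bundle of value at least $z$, regardless of the entitlements and actions of the other agents and of how ties are broken. The *value of the game*, $\mathrm{Val}(v,b)$, is the largest $z$ for which an agent with valuation $v$ and entitlement $b$ has a $z$-safe strategy.

All agents can use their safe strategies at the same time, so lower bounds on $\mathrm{Val}$ imply that fair allocations exist. Our upper bounds on $\mathrm{Val}$ use a single opponent of entitlement $1-b$. They limit the game, and do not rule out better allocations obtained by other means.

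### 1.3 Classes of valuation functions

We write $v(e)$ for $v(\{e\})$, and $v(e\mid S)$ for $v(S\cup\{e\})-v(S)$. A valuation is:

- *submodular* if $v(e\mid S)\ge v(e\mid T)$ whenever $S\subseteq T$;
- *XOS* if it is the pointwise maximum of nonnegative additive functions;
- *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.

Each class contains the previous one. Algorithms access a valuation through value queries.

### 1.4 Our main results

Let $R_p$ be a random set that contains each good independently with probability $p$, and let $F(v,p)=\mathbb E[v(R_p)]$. Then $F(v,b)$ is the expected value that the agent would get if every good were assigned by a lottery according to the entitlements. This cannot always be secured, as the case of a single good shows. The following share corrects for valuable goods.

**Definition (truncated random share).** Order the goods by non-increasing value $v(e)$. Let $v_{(j)}$ be the restriction of $v$ obtained by deleting the first $j$ goods, and let $b_{(j)}=\frac{b}{1-jb}$. Then
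$$\mathrm{TRS}(v,b)=\min_{j}\,F\big(v_{(j)},b_{(j)}\big),$$
where $j$ ranges over the integers with $0\le j\le\min\{m,\frac{1-b}{b}\}$.

For additive valuations and $b=\frac1n$, this is the truncated proportional share of [BEF21]. Our first theorem applies to each valuation individually.

**Theorem 1.** *For every subadditive valuation $v$ and every entitlement $b$,*
$$\tfrac16\,\mathrm{TRS}(v,b)\ \le\ \mathrm{Val}(v,b)\ \le\ 4\,\mathrm{TRS}(v,b).$$
*Moreover, there is a randomized strategy that obtains $\frac{1-\varepsilon}{6}\mathrm{TRS}(v,b)$ with probability at least $1-\zeta$. It uses value queries, and runs in time polynomial in $m$, $1/\varepsilon$ and $\log(1/\zeta)$.*

For XOS valuations with small goods, the constant factors disappear.

**Theorem 2.** *Let $v$ be XOS and let $0<\varepsilon\le\frac18$.*

1. *If $F=F(v,b)>0$ and every good has value at most $\varepsilon F$, then $|\mathrm{Val}(v,b)-F|\le4\varepsilon^{1/3}F$.*
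2. *If $0<z\le\mathrm{TRS}(v,b)$ and every good has value either at least $z$ or at most $\varepsilon z$, then $\mathrm{Val}(v,b)\ge(1-3\varepsilon^{1/3})z$.*

These theorems identify the property that governs the game. Let $v^+(b)$ be the maximum of $\mathbb E[v(S)]$ over all random sets $S$, with arbitrary correlations, that contain each good with probability at most $b$. The *correlation gap* of a class $\mathcal C$ is
$$\gamma(\mathcal C)=\inf\ \frac{F(v,b)}{v^+(b)},$$
taken over all nonzero $v\in\mathcal C$ and all $0<b<1$. Call $\mathcal C$ *closed* if it is closed under deleting goods and under adding valuations defined on disjoint sets of goods.

**Corollary 3.** *Let $\mathcal C$ be a closed class of subadditive valuations that contains a nonzero valuation, and let $\gamma=\gamma(\mathcal C)$. Consider the pairs $(v,b)$ with $v\in\mathcal C$ and positive APS.*

1. *The infimum of $\mathrm{Val}/\mathrm{APS}$ lies between $\gamma/6$ and $4\gamma$.*
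2. *If all valuations in $\mathcal C$ are XOS, then the infimum over pairs in which every good has value at most $\varepsilon\cdot\mathrm{APS}$ converges to $\gamma$ as $\varepsilon\to0$.*

**Corollary 4.**

1. *If $v$ is submodular and every good has value either at least $(1-\frac1e)\mathrm{APS}$ or at most $\varepsilon\cdot\mathrm{APS}$, then $\mathrm{Val}\ge(1-\frac1e-O(\varepsilon^{1/3}))\mathrm{APS}$. The constant $1-\frac1e$ is best possible.*
2. *If $v$ is subadditive, then $\mathrm{Val}\ge\mathrm{APS}/(21\sqrt m)$. This is best possible up to a factor of $O(\log m)$, even for XOS valuations.*

Goods of intermediate value require a different strategy.

**Theorem 5.** *For every submodular valuation $v$ and every entitlement $b$, $\mathrm{Val}(v,b)\ge\frac38\mathrm{APS}(v,b)$.*

**Corollary 6.** *For every $\varepsilon>0$, there is a deterministic polynomial time algorithm that finds a $(\frac38-\varepsilon)$-APS allocation for submodular agents with arbitrary entitlements.*

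Finally, the restriction on the goods in Corollary 4(1) cannot be dropped. In general the game does not even reach one half.

**Proposition 7.** *There are a submodular valuation $v$ and an entitlement $b$ with $\mathrm{APS}(v,b)=63$ and $\mathrm{Val}(v,b)\le31$.*

We do not determine the exact worst-case ratio of the game for submodular valuations. It lies between $\frac38$ and $\frac{31}{63}$.

### 1.5 Basic definitions

**Definition (MMS).** For $n$ agents with equal entitlements, the maximin share of $v$ is the maximum, over partitions of $\mathcal M$ into $n$ bundles, of the value of the least valuable bundle.

**Definition (APS [BEF21]).** $\mathrm{APS}(v,b)$ is the largest $z$ for which there is a distribution over bundles of value at least $z$, such that each good belongs to the random bundle with probability at most $b$. We call it an *APS distribution*.

Clearly $\mathrm{APS}(v,b)\le v^+(b)$. If the APS is positive then $b\ge\frac1m$, because the expected size of the random bundle is between $1$ and $bm$.

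### 1.6 Related work

**The bidding game.**

- For additive valuations, [BEF21] give a $\frac35$-APS strategy. Babaioff and Feige [BF24] describe optimal strategies by backward induction and show that playing optimally is NP-hard. They note that this description says little about the guaranteed value when $b<\frac12$.
- For submodular valuations, Ben Uziahu and Feige [BUF23] obtain $\frac13$ of the APS. For equal entitlements they obtain $\frac{10}{27}$ of the MMS in a modified game. They also show that no constant ratio is possible for XOS valuations. Our proof of Theorem 5 uses their method of charging the opponents' payments to the bundles of an APS distribution.
- Feige and Grinberg [FG25] study XOS and subadditive valuations in a different game, in which the winner of a round may take several goods. Our upper bounds do not apply to that game.

**Other allocation methods.**

- Ghodsi et al. [GHSSY18] obtain $\frac13$-MMS allocations for submodular valuations. Corollary 6 uses their method of lowering a guessed target.
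- For submodular valuations with small goods, allocations that approach $1-\frac1e$ of the MMS can be obtained by rounding the multilinear extension [CKMV25]. Corollary 4(1) shows that a single agent can enforce this ratio on her own, and that she cannot enforce more.
- Constant-factor MMS allocations for subadditive valuations were recently obtained in [A26a, A26b]. By Corollary 4(2), safe strategies in the game studied here cannot give such a guarantee relative to the APS.

**Random bundles.** Quantiles of $v(R_p)$ were proposed as shares in [BFHN24] and studied further in [JMR26]. For correlation gaps, see [CCPV07, ADSY12].

In the terminology of Lazarus et al. [LLPSU99], the bidding game is a *poorman* game. They relate a different payment rule to games in which turns are decided by coin tosses. Avni, Henzinger and Ibsen-Jensen [AHI18] establish such a relation for mean-payoff poorman games. Lemma 12 below is a tool in this spirit. Its rule of choosing the good most likely to be pivotal comes from the random-turn games of Peres et al. [PSSW07].

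## 2 Proofs of our results

We fix one agent, with valuation $v$ and entitlement $b$, and call the others her *opponents*. We scale budgets so that she starts with $1$, and the opponents start with a total of
$$K=\frac{1-b}{b}.$$
In this notation, $b_{(j)}=\frac1{1+K-j}$.

### 2.1 Preliminaries

**Claim 8.** *For every $j$ in the definition of the TRS, $\mathrm{APS}(v_{(j)},b_{(j)})\ge\mathrm{APS}(v,b)$.*

**Proof.** A bundle drawn from an APS distribution avoids the $j$ deleted goods with probability at least $1-jb>0$. Condition on this event. ∎

**Claim 9.** *The function $F(v,p)$ is non-decreasing in $p$, and the following hold.*

1. *If $v$ is subadditive and $p\le2p'$, then $F(v,p)\le2F(v,p')$.*
2. *If $v$ is XOS and $0\le\theta\le1$, then $F(v,\theta p)\ge\theta F(v,p)$.*
3. *If $v$ is XOS and every good has value at most $w$, then $\mathrm{Var}[v(R_p)]\le wF(v,p)$.*

**Proof.** Monotonicity of $F$ follows from that of $v$. For (1), split $R_p$ at random into two parts, each distributed as $R_{p/2}$.

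For (2) and (3), fix a set $S$ and an additive function $\ell\le v$ with $\ell(S)=v(S)$. Keeping each good of $S$ with probability $\theta$ leaves expected value at least $\theta\ell(S)$, which gives (2). For $e\in S$ we have $0\le v(S)-v(S\setminus\{e\})\le\ell(e)\le w$. Hence the sum of squares of these differences is at most $w\,v(S)$. The Efron–Stein inequality [BLM13] states that
$$\mathrm{Var}[v(R_p)]\le\mathbb E\sum_e\big(v(R_p)-v(R_p\setminus\{e\})\big)^2,$$
and (3) follows. ∎

The next claim is a standard block argument.

**Claim 10.** *Let $v$ be subadditive, with every good of value less than $z$. If $q=\Pr[v(R_p)\ge z]<1$, then $F(v,p)<z\frac{1+q}{1-q}$.*

**Proof.** Scan $R_p$ in a fixed order and cut it into consecutive blocks, closing a block as soon as its value reaches $z$. A closed block has value less than $2z$, and the final leftover has value less than $z$.

When a block is closed, the later goods are independent of the past. By monotonicity, another block is closed with conditional probability at most $q$. Thus the number $N$ of closed blocks satisfies $\mathbb E[N]\le q/(1-q)$. Subadditivity gives $v(R_p)<z+2zN$. ∎

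**Claim 11.** *Let $\Lambda$ be a set of goods, each of value at least $z$. If $|\Lambda|>K$, or if $|\Lambda|=K$ and $v(\mathcal M\setminus\Lambda)\ge z$, then the agent has a deterministic polynomial time $z$-safe strategy.*

**Proof.** She bids her whole budget while a good of $\Lambda$ remains, and takes such a good if she wins. The opponents can afford to win at most $K$ such rounds. So she can fail to get a good of $\Lambda$ only if $|\Lambda|=K$ and the opponents spend everything on exactly these goods. She is then the only active agent, and takes all of $\mathcal M\setminus\Lambda$ with bids of zero. ∎

### 2.2 Bidding according to a random bundle

A family $\mathcal F$ of bundles is *increasing* if it is closed under taking supersets.

**Lemma 12.** *Let $\mathcal F$ be increasing, and let $\Lambda$ be a set of goods $e$ with $\{e\}\in\mathcal F$. Let $0<p<1$, $c=\frac{1-p}{p}$ and $P_0=\Pr[R_p\setminus\Lambda\in\mathcal F]$. Suppose that a player has budget $x>0$, her opponents have total budget $y$, and for some $\theta\ge0$,*
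$$y<x\big(|\Lambda|+c(P_0-\theta)\big).$$
*Then she can guarantee a bundle in $\mathcal F$. If $\theta>0$, she can succeed with probability $1-\zeta$ using time and membership tests polynomial in $m$, $1/\theta$ and $\log(1/\zeta)$.*

**Proof.** At any point of the game, let $C$ be her bundle, let $a$ be the number of remaining goods of $\Lambda$, and let $U$ be the set of other remaining goods. Let $x$ and $y$ denote the current budgets. Define
$$P=\Pr[C\cup(R_p\cap U)\in\mathcal F],\qquad Q=P-|U|\,\theta/m.$$
She maintains $x>0$ and the invariant
$$y<x(a+cQ),\tag{1}$$
both of which hold initially.

For $e\in U$, let $I_e\in[0,1]$ be the probability that $e$ is pivotal, meaning that adding $e$ to $C\cup(R_p\cap(U\setminus\{e\}))$ moves this set into $\mathcal F$. Put $d_e=(1-p)I_e$. If she takes $e$, then $P$ increases by $d_e$. If an opponent takes $e$, then $P$ decreases by $pI_e=d_e/c$.

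*While $a\ge1$,* she bids $x$. If she wins, she takes a good of $\Lambda$ and is done. Otherwise $y$ decreases by at least $x$, and $a+cQ$ decreases by at most $1$. So (1) is preserved.

*When $a=0$,* she chooses a good $e^*\in U$ and a number $d$ with
$$\max_{e\in U}d_e\ \le\ d\ \le\ d_{e^*}+\theta/m.$$
She bids $xd$, and takes $e^*$ if she wins. Let $Q^+=Q+d_{e^*}+\theta/m$ be the value of $Q$ after such a win. Then $Q+d\le Q^+\le1$. By (1) we have $Q>0$, so $d<1$, and her budget stays positive.

- If she wins, her new budget is $x(1-d)$, and $x(1-d)Q^+\ge x(Q^+-d)\ge xQ$.
- If she loses, $y$ decreases by at least $xd$, and $xcQ$ decreases by at most $x\max_e d_e\le xd$.

In both cases (1) is preserved. She stays active, so the game ends with no goods remaining. At that point (1) gives $P>0$, which means that $C\in\mathcal F$.

To choose $e^*$ and $d$ efficiently, estimate every $d_e$ within $\theta/(2m)$ by fresh samples. Let $e^*$ have the largest estimate, and let $d$ be that estimate plus $\theta/(2m)$. At most $m^2$ estimates are needed, so Hoeffding's inequality gives the claimed running time. ∎

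An opponent can use the same strategy.

**Lemma 13.** *Let $\Lambda$ be any set of $j<K$ goods, and let $0<p<1$. If*
$$(K-j)\cdot\Pr[v(R_p\setminus\Lambda)<z]>\frac{1-p}{p},$$
*then $\mathrm{Val}(v,b)<z$.*

**Proof.** A single opponent bids $1$ in the first $j$ rounds, wins all ties, and takes $\Lambda$. Let $U=\mathcal M\setminus\Lambda$. The family $\{T\subseteq U:v(U\setminus T)<z\}$ is increasing. The set $R_{1-p}\cap U$ belongs to it with probability $\Pr[v(R_p\setminus\Lambda)<z]$.

Apply Lemma 12 to the opponent on the goods $U$, with parameter $1-p$, budgets $x=K-j$ and $y=1$, $\theta=0$, and no distinguished goods. He obtains a set $T$ in this family, and the agent's bundle is contained in $U\setminus T$. ∎

### 2.3 The value of the game for subadditive and XOS agents

**Proof of Theorem 1.**

*Upper bound.* Fix an index $j$ as in the definition of the TRS. Let $\Lambda$ consist of the first $j$ goods, and write $F_j=F(v_{(j)},b_{(j)})$ and $K'=K-j$.

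If $K'=0$, the opponent takes $\Lambda$, and hence $\mathrm{Val}\le v(\mathcal M\setminus\Lambda)=F_j$. Otherwise take $p=\frac2{2+K'}$, so that $\frac{1-p}p=\frac{K'}2$ and $p\le2b_{(j)}$. By Claim 9, $\mathbb E[v(R_p\setminus\Lambda)]\le2F_j$. For every $z>4F_j$, Markov's inequality gives $\Pr[v(R_p\setminus\Lambda)<z]>\frac12$. Lemma 13 then gives $\mathrm{Val}<z$. Hence $\mathrm{Val}\le4F_j$.

*Lower bound.* Let $0\le\varepsilon<1$ and $0<z\le\frac{1-\varepsilon}6\mathrm{TRS}$. Let $\Lambda$ be the set of goods of value at least $z$, and put $j=|\Lambda|$. If $j\ge K$, Claim 11 applies. (When $j=K$, we have $v(\mathcal M\setminus\Lambda)=F_j\ge z$.)

Otherwise let $K'=K-j>0$ and $p=\frac1{1+2K'}$. Then $c=2K'$ and $b_{(j)}\le2p$. By Claim 9,
$$\mathbb E[v(R_p\setminus\Lambda)]\ge\frac{F_j}2\ge\frac{3z}{1-\varepsilon}.$$
Let $q=\Pr[v(R_p\setminus\Lambda)\ge z]$. By Claim 10, either $q=1$ or $\frac{1+q}{1-q}>\frac3{1-\varepsilon}$. In both cases
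$$q>\frac{2+\varepsilon}{4-\varepsilon}\ge\frac12+\frac\varepsilon4.$$
Therefore $K<j+c(q-\varepsilon/4)$. Lemma 12 applies to the family of bundles of value at least $z$, with $\theta=\varepsilon/4$. Taking $\varepsilon=0$ proves the lower bound.

*Running time.* For $\varepsilon>0$ the strategy is efficient once $z$ is given, so it remains to estimate the TRS. If $m\le K$, the TRS is zero. Otherwise $b>\frac1{m+1}$. Let $w$ be the largest value of a good that remains in $v_{(j)}$. The random variable that defines $F_j$ lies in $[0,mw]$, and its mean is at least $w/(m+1)$. Thus polynomially many samples estimate every $F_j$ within a factor of $1\pm\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

**Proof of Theorem 2.** Put $t=\varepsilon^{1/3}\le\frac12$.

*Lower bounds.* Let $\Lambda$ be a set of $j<K$ goods. Put $K'=K-j$, $b'=\frac1{1+K'}$ and $F'=\mathbb E[v(R_{b'}\setminus\Lambda)]$. Suppose that $F'>0$ and that every good outside $\Lambda$ has value at most $\varepsilon F'$.

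Choose $p$ with $c=\frac{1-p}p=\frac{K'}{1-t}$. Then $(1-t)b'\le p\le b'$. By Claim 9, the variable $v(R_p\setminus\Lambda)$ has mean at least $(1-t)F'$ and variance at most $t^3F'^2$. Chebyshev's inequality gives
$$\Pr[v(R_p\setminus\Lambda)\ge(1-3t)F']\ge1-\tfrac t4 .$$
We have $c(1-\frac t4)>K'$. So by Lemma 12, the agent can guarantee every target that is at most $(1-3t)F'$ and at most the value of each good in $\Lambda$.

Taking $\Lambda=\emptyset$ gives the lower bound in part 1. For part 2, let $\Lambda$ be the set of goods of value at least $z$. If $|\Lambda|\ge K$, use Claim 11. Otherwise $F'\ge\mathrm{TRS}\ge z$, and the argument above applies with target $(1-3t)z$.

*Upper bound.* Choose $p$ with $\frac{1-p}p=(1-t)K$. Then $b\le p\le\frac b{1-t}$. By Claim 9, the variable $v(R_p)$ has mean at most $\frac F{1-t}\le(1+2t)F$ and variance at most $2t^3F^2$. Hence
$$\Pr[v(R_p)<(1+4t)F]\ge1-\tfrac t2>1-t.$$
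Lemma 13, with $\Lambda=\emptyset$, gives $\mathrm{Val}<(1+4t)F$. ∎

**Proof of Corollary 3.** The class is closed under deleting goods. So Claim 8 gives, for every $j$,
$$F(v_{(j)},b_{(j)})\ge\gamma\,\mathrm{APS}(v_{(j)},b_{(j)})\ge\gamma\,\mathrm{APS}(v,b).$$
(When $b_{(j)}=1$, the first inequality holds because $\gamma\le1$.) Thus
$$\mathrm{TRS}(v,b)\ge\gamma\,\mathrm{APS}(v,b).\tag{2}$$
Theorem 1 now gives the lower bound in part 1. The lower bound in part 2 is trivial if $\gamma=0$. Otherwise apply Theorem 2(2) with $z=\gamma\,\mathrm{APS}$, and with $\varepsilon/\gamma$ in place of $\varepsilon$.

For the upper bounds, fix a nonzero $v\in\mathcal C$ and a rational $b$. Rational values suffice, since $F(v,b)$ and $v^+(b)$ are continuous for $0<b<1$. The linear program that defines $v^+(b)$ has a rational optimal solution. So for arbitrarily large $k$, there are sets $S_1,\dots,S_k$ of average value $v^+(b)$ such that each good lies in at most $bk$ of them.

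Let $u\in\mathcal C$ be the sum of $k$ disjoint copies of $v$. Choose $i$ uniformly from $\{1,\dots,k\}$, and in copy $h$ take the set $S_{i+h}$, with indices modulo $k$. The resulting bundle always has value $kv^+(b)$, and it contains each good with probability at most $b$. Therefore
$$\mathrm{APS}(u,b)\ge kv^+(b),\qquad F(u,b)=kF(v,b).$$
Theorem 1 gives $\mathrm{Val}(u,b)\le4kF(v,b)$, which proves part 1.

As $k$ grows, single goods become negligible compared with both $F(u,b)$ and $\mathrm{APS}(u,b)$. If $v$ is XOS, Theorem 2(1) gives $\mathrm{Val}(u,b)\le(1+o(1))kF(v,b)$. This proves part 2. ∎

**Proof of Corollary 4.**

*Part 1.* Every monotone submodular $v$ satisfies $F(v,b)\ge(1-\frac1e)v^+(b)$ [CCPV07]. The valuation $\min\{|S|,1\}$ on $n$ goods, with $b=\frac1n$ and $n\to\infty$, shows that this constant is tight. So submodular valuations form a closed class with $\gamma=1-\frac1e$. The guarantee follows from (2) and Theorem 2(2), and its optimality follows from Corollary 3(2).

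*Part 2.* Let $A=\mathrm{APS}(v,b)>0$. Partitioning $\mathcal M$ at random into $\lceil1/b\rceil$ parts shows that $F(v,b)\ge bA/2$.

Next, a bundle from the APS distribution has at most $2bm$ goods with probability at least $\frac12$. Such a bundle contains a good of value at least $\frac A{2bm}$. Hence there are at least $\frac1{2b}$ such goods, and $R_b$ contains one of them with probability at least $1-e^{-1/2}>\frac13$. So $F(v,b)\ge\frac A{6bm}$.

Multiplying the two bounds gives $F(v,b)\ge A/\sqrt{12m}$. Apply this to every pair $(v_{(j)},b_{(j)})$, and use Claim 8 and Theorem 1. As $6\sqrt{12}<21$, the guarantee follows. The matching example appears in Section 2.6. ∎

### 2.4 Approximate APS-fair allocations for submodular agents

We now prove Theorem 5. The difficult goods are those worth almost the whole target. If one more good will suffice after such a good, the agent would like to keep half her budget for it. If the opponents must buy many further goods to stop her, she can afford to spend more than half. The strategy balances these two situations by a single parameter $\eta$.

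Fix a target $0<z\le\frac38\mathrm{APS}$, and scale $v$ so that $z=1$. Fix an APS distribution. All its bundles have value at least $\frac83$.

**The strategy.** For $0\le\eta\le\frac1{18}$, define the non-decreasing functions
$$\beta(t)=\begin{cases}t-\frac16&\frac12\le t<\frac23,\\[2pt]\frac12+\eta&\frac23\le t<1,\\[2pt]1&t\ge1,\end{cases}\qquad\qquad\psi(t)=\begin{cases}\frac t{1+t}&0\le t<1,\\[2pt]1&t\ge1.\end{cases}$$

*Phase 1.* While the agent holds nothing and the most valuable remaining good has value $t\ge\frac12$, she bids $\beta(t)$. If she wins, she takes that good.

Let $a$ be the value of the good that she wins in Phase 1, with $a=0$ if there is none. If $a\ge1$, she is done. Otherwise let $\delta=1-a$, and let $r$ be her remaining budget.

*Phase 2.* She bids $r\,\psi(w/\delta)$, where $w$ is the largest marginal value of a remaining good with respect to her current bundle. If she wins, she takes such a good. The numbers $r$ and $\delta$ stay fixed throughout this phase. Once her value reaches $1$, she bids zero.

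**Claim 14.** *The agent can afford these bids, and she stays active until her value reaches $1$.*

**Proof.** Suppose that she has won $k-1$ goods in Phase 2, with marginal values $w_1,\dots,w_{k-1}$ of total less than $\delta$. Suppose that she now bids for marginal value $w_k$. By submodularity, $w_1\ge\dots\ge w_k$.

If $w_1\ge\delta$, then $k=1$, she bids $r$, and a win achieves the target. Otherwise her payments so far and her current bid sum to
$$r\sum_{i\le k}\frac{w_i}{\delta+w_i}\le r\,\frac{w_1+\dots+w_k}{\delta+w_k}<r.\qquad∎$$

**The choice of $\eta$.** Call a bundle of the APS distribution *plain* if all its goods have value less than $1$. For a plain bundle $B$, let $s_B$ be the value of its second most valuable good, and set
$$d_B=\min\Big\{\tfrac19,\ \max\{0,\tfrac23-s_B\}\Big\}.$$
Let $D=\mathbb E[d_B\mid B\text{ is plain}]$, with $D=0$ if there are no plain bundles. The agent uses $\eta=D/2$, which lies in $[0,\frac1{18}]$.

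**Proof of Theorem 5.** Suppose that the agent ends with a bundle $C$ of value less than $1$. By Claim 14, all goods are allocated. Let $w_e=v(e\mid C)$. Let $c(e)$ be the price that an opponent paid for $e$. For $e\in C$ we have $w_e=0$, and we set $c(e)=0$. Write $c(B)=\sum_{e\in B}c(e)$.

The opponents spend at most $K$ in total. So for a random bundle $B$ of the APS distribution,
$$\mathbb E[c(B)]\le bK=1-b.\tag{3}$$
We shall show that $\mathbb E[c(B)]\ge1$, which is a contradiction.

By submodularity, every bundle $B$ of the distribution satisfies
$$\sum_{e\in B}w_e\ge v(B)-v(C)>\tfrac53.\tag{4}$$
Marginal values only decrease during the game, and a winning opponent pays at least the agent's bid. This gives three facts.

- **(P1)** If an opponent takes $e$ in Phase 1, then $c(e)\ge\beta(\max\{v(e),a,\frac12\})$.
- **(P2)** If an opponent takes $e$ in Phase 2, then $c(e)\ge r\,\psi(w_e/\delta)$.
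- **(P3)** Every good with $v(e)\ge\frac12$ and $v(e)>a$ is taken by an opponent in Phase 1.

By (P1) and (P3), a bundle that is not plain costs at least $1$. It remains to show that plain bundles cost at least $1$ on average. There are three cases, according to $a$.

**Case 1: $a<\frac23$.** We first bound the prices of goods of value less than $\frac23$.

Suppose that $a>0$, and write $a=\frac23-u$ with $0<u\le\frac16$. Then $r=\frac12+u$ and $\delta=\frac13+u$. Put $\sigma=\frac r{2\delta}$. For $u$ in this range, direct calculation gives
$$\sigma\ge\tfrac23,\qquad\sigma\ge\tfrac34(1-u),\qquad\beta(a)=\tfrac12-u\ge\sigma a.$$
For $w\le a$ we have $w\le2\delta$, and hence $\psi(w/\delta)\ge\frac w{2\delta}$. So (P1) and (P2) imply that
$$c(e)\ge\sigma w_e\quad\text{whenever }v(e)\le a.\tag{5}$$

For any $a<\frac23$, we also have
$$c(e)\ge\tfrac23w_e\quad\text{whenever }v(e)<\tfrac23.\tag{6}$$
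For goods sold in Phase 1, this holds because $\beta(t)\ge\frac23t$ on $[\frac12,\frac23)$. For goods sold in Phase 2 with $a>0$, it follows from (P3) and (5). For goods sold in Phase 2 with $a=0$, we have $w_e<\frac12$ and $r=\delta=1$, so $c(e)\ge\frac{w_e}{1+w_e}\ge\frac23w_e$.

We claim that every plain bundle satisfies
$$c(B)\ge1+\eta-d_B/2.\tag{7}$$
Each good of value at least $\frac23$ costs at least $\frac12+\eta$. If $B$ has two such goods, (7) holds. If it has none, then (4) and (6) give $c(B)\ge\frac{10}9\ge1+\eta$.

Suppose that $B$ has exactly one such good, and let $B'$ consist of its other goods. By (4), $\sum_{e\in B'}w_e>\frac23$. It suffices to show that $c(B')\ge\frac12-d_B/2$.

- If $d_B=\frac19$, then (6) gives $c(B')\ge\frac49=\frac12-d_B/2$.
- If $d_B<\frac19$ and $s_B>a$, then $s_B=\frac23-d_B>\frac12$. By (P3) and (P1), the most valuable good of $B'$ costs at least $\frac12-d_B$. The other goods of $B'$ have total marginal value more than $d_B$, so by (6) they cost at least $\frac23d_B$. Thus $c(B')\ge\frac12-d_B/3$.
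- If $d_B<\frac19$ and $s_B\le a$, then $a>0$ and $u\le d_B$. Inequality (5) applies to all of $B'$, and gives $c(B')\ge\frac23\cdot\frac34(1-u)\ge\frac12-d_B/2$.

This proves (7). Its average over plain bundles is $1+\eta-D/2=1$.

In the remaining two cases $a\ge\frac23$, and so $r=\frac12-\eta\ge\frac49$. A good sold in Phase 1 costs at least $\frac12+\eta\ge r$. Therefore the inequality $c(e)\ge r\psi(w_e/\delta)$ holds for all goods. Call $e$ *finishing* if $w_e\ge\delta$. A finishing good costs at least $r$, and any other good costs at least
$$r\frac{w_e}{\delta+w_e}\ge r\frac{w_e}{2\delta}.$$
Let $k$ denote the number of finishing goods in the plain bundle $B$.

**Case 2: $\frac23\le a\le\frac34$.** Here $\delta\le\frac13$, so a non-finishing good costs at least $\frac32rw_e$.

Suppose that $B$ has a good of value more than $a$. That good costs at least $\frac12+\eta$. The other goods of $B$ have total marginal value more than $\frac23$, so they cost at least $r$. Hence $c(B)\ge1$.

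Otherwise $w_e\le\frac34$ for all $e\in B$, and (4) gives
$$\frac{c(B)}r\ge k+\tfrac32\max\{0,\tfrac53-\tfrac34k\}\ge\tfrac94,$$
where the minimum is attained at $k=2$. Again $c(B)\ge1$.

**Case 3: $\frac34<a<1$.** Here $\delta<\frac14$, so a non-finishing good costs at least $2rw_e$. We claim that
$$c(B)\ge r\big(2+\tfrac94d_B\big).\tag{8}$$
For $k=0$, $k=1$ and $k\ge3$, the ratio $c(B)/r$ is at least $\frac{10}3$, $\frac73$ and $3$, respectively. Each of these exceeds $\frac94\ge2+\frac94d_B$.

Let $k=2$. If $d_B=0$, then (8) is immediate. Otherwise, the two finishing goods have total marginal value less than $1+s_B$. By (4), the other goods have total marginal value more than $\frac23-s_B\ge d_B$. The function $w\mapsto\frac w{1/4+w}$ is increasing and subadditive, so these goods cost at least
$$r\frac{d_B}{1/4+d_B}\ge\tfrac94rd_B.$$
This proves (8).

Since $r=\frac{1-D}2$ and $D\le\frac19$, the average cost of a plain bundle is at least
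$$\frac{1-D}2\Big(2+\frac94D\Big)=1+\frac{D(1-9D)}8\ge1.$$

In all three cases $\mathbb E[c(B)]\ge1$, contradicting (3). ∎

### 2.5 Polynomial time algorithms

The strategy of Section 2.4 is legal for every pair $(z,\eta)$, and given this pair it runs in polynomial time. A safe pair depends on the APS distribution, which we do not compute. We search for one instead.

**Proof of Corollary 6.** We first show that an approximation to $\eta$ suffices. Suppose that $0<z\le\frac38\mathrm{APS}$, and that the agent uses $\eta'\in[0,\frac1{18}]$ with $|\eta'-D/2|\le\frac1{3m}$.

The only quantities that depend on $\eta$ are $\frac12\pm\eta$, and both are at least $\frac49$. So (P1) and (P2) still hold as stated for $\eta=D/2$, after multiplying their right-hand sides by $1-\frac3{4m}$. The proof of Theorem 5 then gives $\mathbb E[c(B)]\ge1-\frac3{4m}$. This still contradicts (3), because $b\ge\frac1m$.

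Assume that $\varepsilon\le\frac13$. Give each agent a list of all pairs $(z,\eta)$ of the following form, sorted by decreasing $z$:

- $z=(1-\varepsilon)^iv(\mathcal M)$ for an integer $i\ge0$, and $z$ is at least a quarter of her smallest positive value for a single good;
- $\eta$ is a multiple of $\frac1{3m}$ in $[0,\frac1{18}]$.

The length of the list is polynomial in $m$, $1/\varepsilon$ and the number of bits in the values. A positive APS is at least the smallest positive value of a good. So the list of an agent with positive APS contains a safe pair with $z\ge(1-\varepsilon)\frac38\mathrm{APS}$.

Run the game with each agent using the first pair on her list. Agents with empty lists bid zero. If some agent misses her current target, delete her current pair and run the game again. Otherwise output the allocation, assigning any leftover goods arbitrarily.

Each repetition deletes a pair, so there are polynomially many repetitions. A safe pair is never deleted. Hence every agent ends with at least $(1-\varepsilon)\frac38$ of her APS. ∎

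### 2.6 Negative examples

**The example for Corollary 4(2).** We use the column valuations of [BUF23]. Arrange $m=n^2$ goods in $n$ columns of size $n$. Let $v(S)$ be the largest number of goods of $S$ in one column, and let $b=\frac1n$. This valuation is XOS, and its APS is $n$.

The number $X$ of goods of $R_b$ in a given column satisfies $\mathbb E[e^X]\le e^{e-1}$. Hence $e^{F(v,b)}\le\mathbb E[e^{v(R_b)}]\le ne^{e-1}$, and so $F(v,b)\le\ln n+2$. By Theorem 1,
$$\mathrm{Val}\le4(\ln n+2)=O\Big(\frac{\log m}{\sqrt m}\Big)\mathrm{APS}.$$

**Proof of Proposition 7.** Let $n\ge400$ and $b=\frac1n$. There are $n$ *whole* goods $g_1,\dots,g_n$, and $2n$ *half* goods $h_{i,0},h_{i,1}$ for $1\le i\le n$. The good $h_{i,s}$ covers the points of $\{0,1\}^n$ whose $i$th coordinate is $s$. We call $h_{i,0}$ and $h_{i,1}$ *partners*. Define
$$v(S)=31\cdot\mathbf 1[S\text{ contains a whole good}]+32\cdot(\text{fraction of }\{0,1\}^n\text{ covered by }S).$$
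This is a coverage function, so it is submodular. The $n$ disjoint bundles $\{g_i,h_{i,0},h_{i,1}\}$ each have value $63=v(\mathcal M)$. Hence the APS is $63$.

A bundle has value at most $31$ if it contains only whole goods. The same is true if it contains only half goods, at most five of them, with no two being partners. We show that a single opponent who wins all ties can force one of these outcomes. His budget $y$ is initially $n-1$.

*A subroutine.* Suppose that only half goods remain and that the agent has budget $x>0$. For $k\in\{5,6\}$, the opponent bids $x/k$ in each round, with one exception. If the agent holds a half good whose partner is available, he bids $x$ and takes that partner.

The agent pays more than $x/k$ for each win, so she wins at most $k-1$ further goods, and she never holds two partners. In both uses below she ends with at most five half goods. The cost to the opponent is therefore at most $2nx/k+5x$.

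*The strategy.* While the agent holds nothing and whole goods remain, the opponent bids $1-\frac y{2n}$, and takes a whole good if he wins. Each such win multiplies $2n-y$ by $1+\frac1{2n}$. So throughout this stage,
$$y\ge2n-\sqrt e\,(n+1)\ge0.35n-1.65.$$

If he gets all the whole goods, he runs the subroutine with $x=1$ and $k=6$. He can afford this, since $\frac n3+5<0.35n-1.65$ for $n\ge400$.

Otherwise the agent wins a round in this stage, and is left with a budget $x\le\frac y{2n}$. If $x=0$, she ends with a single good, of value at most $31$. Suppose that $x>0$.

- If she took a whole good, he bids $x$ for $2n$ rounds and takes all the half goods.
- If she took a half good, he bids $x$ until he has taken all the remaining whole goods. This leaves him at least $nx$, which exceeds $2nx/5+5x$. He then runs the subroutine with $k=5$.

In every case the agent ends with value at most $31$. ∎
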